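\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\psublin}{\mathrm{PsubLIN}}
\newcommand{\nl}{\mathrm{NL}}
\newcommand{\dstcon}{\mathrm{3DSTCON}}
\newcommand{\twosat}{\mathrm{2SAT}_3}
\newcommand{\stone}{\mathrm{STONE}}
\newcommand{\aln}{\mathrm{ALIGN}_{\mu,\kappa,\eta}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\problem}[3]{\medskip\noindent{\sc #1}:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[$\circ$] {\sc Instance:} #2
\item[$\circ$] {\sc Question:} #3
\end{itemize}}

\begin{document}
\sloppy

\begin{center}
{\Large\bf Affine-Gap Alignment, Regular Expression Matching,\\[2pt]
and the Linear Space Hypothesis}\bigskip\\
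Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yamakami's linear space hypothesis (LSH) says that, for every $\varepsilon>0$, no deterministic polynomial-time algorithm decides in space $N^{1-\varepsilon}$ the satisfiability of 2CNF formulas with $N$ variables, each occurring at most three times. We prove that LSH is logically equivalent to the optimality of the space exponent of four classical algorithms. Namely, LSH fails if and only if one of the following tasks, and then each of them, can be done deterministically in polynomial time for some $\varepsilon>0$.
(i) Compute in space $n^{1-\varepsilon}$ the optimal affine-gap alignment cost of two binary strings of total length $n$, for any fixed positive rational penalties under which opening a gap costs more than a mismatch.
(ii) Match a regular expression of length $m$ against a text in space $m^{1-\varepsilon}$, up to factors polylogarithmic in the input length.
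(iii) Recognize in space $n^{1-\varepsilon}$ the language of one explicit linear grammar with eight productions.
(iv) Decide directed connectivity in subgraphs of the $d$-dimensional grid of side $n$ in space $n^{d-1-\varepsilon}$, for any fixed $d\geq3$.
We also show unconditionally that the alignment problem in (i) is NL-complete. Finally, LSH implies that sparse linear systems over any fixed prime field need almost linear space in deterministic polynomial time.

\medskip\noindent{\bf keywords}: linear space hypothesis, sub-linear-space computability, sequence alignment, regular expression, linear context-free language, grid graph
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background and an Overview of the Results}

\subsection{Linear Space in Dynamic Programming}\label{sec:background}

Many dynamic programs fill a table row by row and remember only the last row. Gotoh's algorithm \cite{Got82} for sequence alignment with affine gap penalties can be run this way in $O(n\log n)$ bits, and Myers and Miller \cite{MM88} recover an optimal alignment within the same bound. Thompson's algorithm \cite{Tho68} for regular expression matching remembers one bit per state of an automaton. Savitch's method \cite{Sav70} solves both problems in polylogarithmic space, but in super-polynomial time. This paper asks whether a polynomial-time algorithm can use polynomially less memory than one row.

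For running time, the corresponding questions have been answered under the strong exponential time hypothesis \cite{BI16,BI18}. Yamakami \cite{Yam17} proposed a counterpart of that hypothesis for space. A problem $P$ with a size parameter $m$ belongs to the class $\psublin$ if a deterministic algorithm solves every instance $x$ in time polynomial in $|x|$ and in space $m(x)^{1-\varepsilon}\polylog(|x|)$, for a constant $\varepsilon>0$. Let $\twosat$ be the satisfiability problem for 2CNF formulas in which each variable occurs at most three times. The \emph{linear space hypothesis} (LSH) states that $\twosat$, parameterized by the number of variables, is not in $\psublin$. The best known polynomial-time algorithm uses space $N/2^{\Theta(\sqrt{\log N})}$ for $N$ variables. It comes from the directed connectivity algorithm of Barnes, Buss, Ruzzo, and Schieber \cite{BBRS98}, whose bound has not been improved (see \cite{CDS26,CDK+26}).

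Yamakami asked for practical applications of LSH \cite[Section 7, Question 3]{Yam17}. We show that LSH determines the space exponent of several standard problems, and that no weaker assumption does so.

\subsection{An Equivalence Theorem}\label{sec:results}

An \emph{alignment} of strings $x$ and $y$ matches positions $i_1<\dots<i_r$ of $x$ with positions $j_1<\dots<j_r$ of $y$, in this order. A \emph{gap} is a maximal run of unmatched positions in either string. Under a \emph{penalty scheme} $(\mu,\kappa,\eta)$ of positive rational numbers, each matched pair of different letters costs $\mu$, and each gap of length $g$ costs $\kappa+\eta g$. The problem $\aln$ asks whether two given binary strings have an alignment whose total cost is at most a given threshold.

\begin{theorem}\label{thm:main}
Fix a penalty scheme with $\kappa>\mu$ and an integer $d\geq3$. The following statements are logically equivalent.
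\begin{enumerate}\setlength{\itemsep}{0pt}
\item LSH is true.
\item $\aln$, parameterized by the total length of the strings, is not in $\psublin$.
\item Regular expression matching, parameterized by the length of the expression, is not in $\psublin$.
\item Some linear context-free language, parameterized by the input length, is not in $\psublin$.
\item Directed $s$-$t$ connectivity in subgraphs of the grid $[n]^d$, parameterized by $n^{d-1}$, is not in $\psublin$.
\end{enumerate}
In (4) one may take the language $L_0$ of Section \ref{sec:languages}.
\end{theorem}

Each of these problems has a polynomial-time algorithm whose space is linear in the stated parameter, up to logarithmic factors; for (5) see \cite{JT19b}. Under LSH, the exponents of all these algorithms are therefore optimal. Conversely, a polynomial saving for any one problem yields a polynomial saving for all the others.

The condition $\kappa>\mu$ covers scores used in practice. Maximizing a score with match reward $r$, mismatch penalty $\mu'$, and gap penalty $\kappa+\eta'g$ is the same as minimizing cost under the scheme $(r+\mu',\kappa,\eta'+r/2)$. For example, the default scores of BWA-MEM \cite{Li13} become $(5,6,3/2)$. The condition $d\geq3$ also matters, since for $d=2$ Jain and Tewari \cite{JT19a} achieve space $n^{1/2+\varepsilon}$ in polynomial time.

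Our reductions also have consequences that assume no hypothesis. Call a function $g$ a \emph{saving} if $1\leq g(n)\leq n$, both $g(n)$ and $n/g(n)$ are nondecreasing, and $\lceil g(n)^{1/3}\rceil$ is computable in space $O(\log n)$.

\begin{theorem}\label{thm:transfer}
Fix a penalty scheme with $\kappa>\mu$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\aln$ is $\nl$-complete under log-space many-one reductions.
\item Let $g$ be a saving. Suppose that $\aln$, regular expression matching, or $L_0$ is solvable in polynomial time and space $O(n/g(n))$ on inputs of length $n$. Then $\twosat$ with $N$ variables is solvable in polynomial time and space $O(N\log^4N/g(N)^{1/3})$.
\end{enumerate}
\end{theorem}

Thus even a saving of $2^{\omega(\sqrt{\log n})}$ for alignment would beat the bound of Barnes et al.\ for $\twosat$. For our last problem we prove one direction only.

\begin{theorem}\label{thm:linear}
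Fix a prime $p$. If LSH is true, then solvability of linear systems over $\mathrm{GF}(p)$ with at most three variables per equation, parameterized by the number of equations, is not in $\psublin$.
\end{theorem}

For comparison, Wiedemann's randomized method \cite{Wie86} solves sparse systems in almost linear space.

\subsection{Proof Ideas and Earlier Work}

A tight lower bound from LSH requires a reduction of almost linear length, whereas unrolling a graph into layers squares its size. We therefore unroll only paths of length $N^{\gamma}$, for a small $\gamma>0$. We then replace the arbitrary wiring of the graph by a sequence of uniform shifts. What remains is a unary subset sum problem with forbidden partial sums (Section \ref{sec:normal}). In an alignment, a shift is realized by the choice between matching a long block and skipping it. The main work is to make every other treatment of the block strictly more expensive, using two letters and fixed penalties (Section \ref{sec:align}).

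In the converse direction, the table of an alignment has about $n^2$ entries. A connectivity algorithm with space $N^{1-\varepsilon}$, applied directly, uses space $n^{2-2\varepsilon}$, which is more than one row when $\varepsilon$ is small. Section \ref{sec:width} shows that a saving measured in the size of a graph can nevertheless be turned into a saving measured in its width, even with edge weights.

The lower bounds for search problems in \cite{Yam17} reach the exponent $1/2$ in their size parameters. Later, Yamakami proved LSH equivalent to lower bounds for restricted vertex cover, exact cover, and matching problems \cite{Yam22}, and related it to the state complexity of two-way automata \cite{Yam18}. Simultaneous time and space bounds for dynamic programs on graph decompositions were studied under other conjectures in \cite{ACL+14,PW18}. Kiyomi, Horiyama, and Otachi \cite{KHO21} compute longest common subsequences and edit distance in polynomial time and space $n/2^{\Omega(\sqrt{\log n})}$. The $\nl$-completeness of a linear language is due to Sudborough \cite{Sud75}, and that of regular expression matching to Jiang and Ravikumar \cite{JR91}. Completeness alone does not determine a space exponent. We know of no earlier proof of the equivalences in Theorem \ref{thm:main} or of the $\nl$-hardness of affine-gap alignment.

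Several tools are borrowed. Lemma \ref{lem:short} is from \cite{BBRS98}. Lemma \ref{lem:program} routes a permutation by radix sorting on a hypercube, as in \cite{NS82}. The grid embedding is in the spirit of three-dimensional circuit layouts \cite{Ros83}. Section \ref{sec:width} uses the fingerprint argument of the graph container method \cite{KW82,Sap01}, weight scaling \cite{Gab85}, and a many-way version of Savitch's recursion.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Basic Notions and Conventions}\label{sec:prelim}

We write $[a,b]$ for the set of integers from $a$ to $b$, and $[n]$ for $[1,n]$. Logarithms are to the base $2$, and $\lambda$ is the empty string. Graphs are directed, and $\dist(u,v)$ is the length of a shortest path from $u$ to $v$.

Algorithms are deterministic and have a read-only input, and space is counted in bits of work memory. We often run an algorithm on a \emph{virtual input}, whose symbols are recomputed by another algorithm whenever they are read. The two space bounds then add, up to a logarithmic term, and the time bounds multiply. Hence a constant number of nested compositions preserves polynomial time.

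Let $\dstcon$ be the $s$-$t$ connectivity problem for graphs in which indegree plus outdegree is at most $3$ at every vertex. A graph with $N$ vertices and $M$ edges can be converted in log space into such a graph with $O(N+M)$ vertices: replace each vertex by a directed cycle having a separate vertex for each incident edge. In particular, $\dstcon$ is $\nl$-complete. We use one result of Yamakami.

\begin{lemma}[{\cite[Theorem 5.6 and Proposition 5.7]{Yam17}}]\label{lem:yam}
$\twosat$, parameterized by the number of variables, and $\dstcon$, parameterized by the number of vertices, reduce to each other by log-space Turing reductions that increase the parameter at most linearly. Consequently, LSH holds iff $\dstcon$ with this parameter is not in $\psublin$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Stepping-Stone Problem}\label{sec:normal}

Our lower bounds for string problems start from the following problem.

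\problem{Stepping-Stone Problem ($\stone$)}
{a binary string $\chi_0\chi_1\cdots\chi_n$ with $\chi_0=\chi_n=1$, and integers $d_1,\dots,d_m\geq2$ in unary, where $n,m\geq1$. A position $p$ with $\chi_p=1$ is a \emph{stone}.}
{are there stones $0=p_0<p_1<\dots<p_m=n$ with $p_t-p_{t-1}\in\{1,d_t\}$ for all $t\in[m]$?}

The \emph{size} of an instance is $n+\sum_t d_t$. Hop $t$ is \emph{short} if $p_t-p_{t-1}=1$, and \emph{long} otherwise. If every position is a stone, the problem is unary subset sum, which is solvable in log space \cite{Kan10}. Other $\nl$-complete variants of knapsack were given by Jenner \cite{Jen95}.

\begin{proposition}\label{prop:stone}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\stone$ is $\nl$-hard under log-space many-one reductions.
\item Let $g$ be a saving. If $\stone$ is solvable in polynomial time and space $O(n'/g(n')+\log n')$ on instances of size $n'$, then $\dstcon$ with $N$ vertices and $\twosat$ with $N$ variables are solvable in polynomial time and space $O(N\log^4N/g(N)^{1/3})$.
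\end{enumerate}
\end{proposition}

The proof rests on three lemmas.

\subsection{Short Paths and Guess-and-Check Programs}

\begin{lemma}[\cite{BBRS98}]\label{lem:short}
Let $1\leq L\leq N$. Connectivity in an $N$-vertex graph can be decided in polynomial time and space $O((N/L)\log N)$, given an oracle for questions of the form ``$\dist(u,v)\leq L'$?'' with $L'\leq L$.
\end{lemma}

\begin{proof}
Level $i$ consists of the vertices at distance $i$ from $s$. For some $j\in[0,L-1]$, the levels $j,j+L,j+2L,\dots$ together contain at most $N/L$ vertices. We try every $j$, and abandon it when this bound is exceeded.

The oracle identifies level $j$. Suppose that the stored set $U$ consists of $s$ and the levels $j,j+L,\dots,j+iL$. Then level $j+(i+1)L$ consists exactly of the vertices at distance $L$ from $U$, so the oracle identifies it too. Once an empty level is met, $t$ is reachable from $s$ iff it is within distance $L$ of $U$.
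\end{proof}

Next we express a short path by steps that each change one bit. We identify $\{0,1\}^h$ with $[0,2^h-1]$, where bit $j$ has value $2^j$.

\begin{definition}
A \emph{guess-and-check program} with $h$ registers and $T$ steps is a sequence $(j_1,A_1),\dots,(j_T,A_T)$. Here $j_t\in[0,h-1]$, each $A_t\subseteq\{0,1\}^h$ is given by a table, and $A_T=\{0\}$. A \emph{run} is a sequence $z_0=0,z_1,\dots,z_T$ such that, for every $t\in[T]$, we have $z_t\in A_t$ and $z_t$ agrees with $z_{t-1}$ outside bit $j_t$.
\end{definition}

\begin{lemma}\label{lem:program}
Given a graph of degree at most $3$ with $N\geq2$ vertices, two vertices $u,v$, and $L\in[N]$, one can construct in space $O(\log N)$ a program with $2^h=O(N)$ and $T=O(L\log^2N)$ that has a run iff $\dist(u,v)\leq L$.
\end{lemma}

\begin{proof}
Let $\nu=\lceil\log N\rceil+2$. We use $\nu$ main registers, a flag register, and a spare register. Let $f$ be any Boolean function of the main and flag registers. Two steps assign the value of $f$ to one of these registers. The first guesses the spare register and checks that it equals $f$. The second guesses the target register and checks that it equals the spare. One step that guesses the spare register can also test any condition on the other registers.

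We claim that any permutation $\pi$ of $\{0,1\}^\nu$ can be applied to the main registers by $O(\nu^2)$ assignments. For $r\in[0,\nu]$, let $\pi_r(z)$ be the rank, counted from $0$, of the pair $(\pi(z)\bmod 2^r,\,z)$ in lexicographic order. Then $\pi_0$ is the identity and $\pi_\nu=\pi$. So it suffices to apply $\sigma=\pi_{r+1}\circ\pi_r^{-1}$ by $\nu+1$ assignments.

Give position $i$ the color equal to bit $r$ of $\pi(\pi_r^{-1}(i))$. The map $\sigma$ places color $0$ before color $1$ and preserves the order within each color. Hence
\begin{equation}\label{eq:contract}
0<\sigma(i')-\sigma(i)\leq i'-i\qquad\text{whenever $i<i'$ have the same color.}
\end{equation}
Suppose that the main registers hold $i$. Assign the color of $i$ to the flag. Then, for $j=0,\dots,\nu-1$, overwrite register $j$ with bit $j$ of $\sigma(i)$. This is a legal assignment provided that the current contents determine $i$. The contents consist of the color of $i$, the $j$ low bits of $\sigma(i)$, and the $\nu-j$ high bits of $i$. If $i<i'$ gave the same contents, then $i'-i<2^j$ and $2^j$ would divide $\sigma(i')-\sigma(i)$, contrary to \eqref{eq:contract}. This proves the claim. All tables involved are computed from $\pi$ in space $O(\nu)$ by counting and exhaustive search.

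Now add a loop at each vertex, so that indegrees and outdegrees are at most $4$. An edge $(a,b)$ has two $\nu$-bit names. Its \emph{out-name} is $a$ together with its index among the edges leaving $a$. Its \emph{in-name} is $b$ together with its index among the edges entering $b$. Let $\pi$ send the out-name of each edge to its in-name. Extend $\pi$ to a permutation by pairing the unused names in increasing order.

The program writes $u$ into the vertex part of the main registers. It then repeats the following $L$ times: guess the two index bits, test that the result is an out-name, and apply $\pi$. Finally, it tests that the vertex part is $v$ and sets all registers to $0$, the spare one last. A run exists iff the graph with loops has a walk of length $L$ from $u$ to $v$.
\end{proof}

\subsection{From Programs to Stones}\label{sec:shift}

We split each step of a program into clearing a bit and possibly setting it. Put $m=2T$ and $Q_0=\{0\}$, and for $t\in[T]$ define
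\[
\Delta_{2t-1}=-2^{j_t},\quad Q_{2t-1}=\{z\in\{0,1\}^h\mid\text{bit $j_t$ of $z$ is $0$}\},\qquad
\Delta_{2t}=2^{j_t},\quad Q_{2t}=A_t .
\]
A \emph{shift sequence} is a sequence of integers $v_0,\dots,v_m$ with $v_i\in Q_i$ and $v_i-v_{i-1}\in\{0,\Delta_i\}$. For $z\in\{0,1\}^h$, exactly one of $z$ and $z-2^{j_t}$ lies in $Q_{2t-1}$, namely $z$ with bit $j_t$ cleared. Adding $2^{j_t}$ to this number causes no carry. Thus the program has a run iff a shift sequence exists. Moreover, if $v\in Q_{i-1}$ and $v+\Delta_i\in Q_i$, then these two numbers differ in one bit only.

\begin{lemma}\label{lem:stone}
A program with $h$ registers and $T$ steps can be transformed in log space into an instance of $\stone$ of size $O(T^22^h)$ that is positive iff the program has a run.
\end{lemma}

\begin{proof}
Let $\theta_i$ be the sum of $|\Delta_{i'}|$ over all odd $i'\leq i$. Put $d_i=(m+1)|\Delta_i|+1$ and $n=(m+1)\theta_m+m$. The stones are the numbers in $[0,n]$ of the form $(m+1)(v+\theta_i)+i$ with $i\in[0,m]$ and $v\in Q_i$. They include $0$ and $n$, and the size is $O(T^22^h)$.

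Every sequence of hops from $0$ satisfies $p_i\equiv i\pmod{m+1}$, so we may write $p_i=(m+1)(v_i+\theta_i)+i$ with integers $v_i$. Under this substitution, $p_i-p_{i-1}\in\{1,d_i\}$ is equivalent to $v_i-v_{i-1}\in\{0,\Delta_i\}$. Also, $p_m=n$ is equivalent to $v_m=0$. When these conditions hold, every $p_i$ lies in $[0,n]$, and $p_i$ is a stone iff $v_i\in Q_i$. Hence solutions correspond exactly to shift sequences.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stone}]
For (1), apply Lemmas \ref{lem:program} and \ref{lem:stone} with $L=N$.

For (2), use Lemma \ref{lem:short} with $L=\lceil g(N)^{1/3}\rceil$. Each nontrivial oracle question becomes a virtual instance of $\stone$ of size at most some $n'=O(NL^2\log^4N)$, where we take $n'\geq N$. Since $g$ is a saving, the instance is solved in space $O(n'/g(N)+\log N)$. The total space is
\[
O\big((N/L)\log N+NL^2\log^4N/g(N)\big)=O\big(N\log^4N/g(N)^{1/3}\big).
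\]
Lemma \ref{lem:yam} carries this bound over to $\twosat$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of Affine-Gap Alignment}\label{sec:align}

\begin{proposition}\label{prop:align}
If $\kappa>\mu$, then $\stone$ reduces to $\aln$ by a log-space many-one reduction whose output length is linear in the size of the instance.
\end{proposition}

\subsection{Construction of the Two Strings}

Let $\rho=\kappa/\mu>1$. Fix an integer $B>\rho+2$, and then an integer $k$ with
\begin{equation}\label{eq:k}
\eta(k+1-B)>2\mu .
\end{equation}
Put $K=2k+1$ and $u=0^k10^k$. These constants depend only on the penalty scheme.

Take an instance of $\stone$. The string $x$ consists of $2Bn$ blocks of length $K$, numbered from $0$. Block $i$ is $u$ if $|i-2Bp|\leq B$ for some stone $p$, and it is $0^K$ otherwise. Any two ones of $x$ are therefore at least $K$ positions apart. The second string is $y=\Gamma_1\Gamma_2\cdots\Gamma_m$, where
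\[
\Gamma_t=u^B\;Z\;P_t\;u^B,\qquad Z=1^B,\qquad P_t=u\,0\cdots0\,1,\qquad |P_t|=2BK(d_t-1).
\]
Both strings have linear length. The intended alignments match every position of $x$ and have one gap in each $\Gamma_t$. This gap is $ZP_t$ for a short hop and $Z$ for a long hop.

We call the ones of $y$ \emph{markers}. From left to right, the markers of $\Gamma_t$ are denoted
\[
l_1,\dots,l_B,\qquad\text{the $B$ markers of }Z,\qquad e,\quad f,\qquad r_1,\dots,r_B,
\]
where $e$ and $f$ belong to $P_t$. In an alignment, a marker is a \emph{hit} if it is matched with a $1$, and a \emph{miss} if it is matched with a $0$. In a long hop, $e$ is a hit and $f$ is a miss, and their effects cancel. Informally, entering $P_t$ late loses the hit, while leaving it early saves $\mu$ but costs $\kappa$.

For an alignment, let $M$ be the number of hits and $W$ the number of misses. Let $G$ be the number of gaps in $y$, and $U$ the number of unmatched positions in $x$. Let $F$ be the number of ones in $x$, and put $C_0=\mu F+\eta(|y|-|x|)$. The threshold of our instance is
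\[
C=C_0-\mu m(2B-\rho).
\]

\subsection{A Lower Bound on the Cost}

\begin{lemma}\label{lem:cost}
Every alignment costs at least $C_0-\mu(M-W)+\kappa G+\eta U$. If $U=0$, this is its exact cost.
\end{lemma}

\begin{proof}
Suppose that $U_1$ ones of $x$ are unmatched. Then there are $W+(F-U_1-M)$ mismatched pairs, and $y$ has $|y|-|x|+U$ unmatched positions. So the cost equals
\[
C_0-\mu(M-W)+\kappa G+\sum_{J}\big(\kappa+2\eta|J|-\mu\cdot\mathrm{ones}(J)\big),
\]
where $J$ ranges over the gaps of $x$ and $\mathrm{ones}(J)$ counts the ones in $J$. We have $\mathrm{ones}(J)\leq1+|J|/K$. Since $\kappa>\mu$, and $\mu/K<\eta$ by \eqref{eq:k}, each summand is at least $\eta|J|$.
\end{proof}

Call a hit \emph{crowded} if the preceding hit is at distance at most $k+B$ in $y$. Give each marker a \emph{weight}: $+1$ for a hit that is not crowded, $-1$ for a crowded hit or a miss, and $0$ for an unmatched marker. Markers of weight $+1$ are more than $k+B$ positions apart. Therefore, in every $\Gamma_t$,
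\begin{equation}\label{eq:groups}
\text{each of }\ \{l_B\}\cup Z,\quad Z\cup\{e\},\quad \{f,r_1\}\ \text{ has at most one marker of weight $+1$.}
\end{equation}
Let $\sigma_t$ be the total weight in $\Gamma_t$. Let $\tau_t$ count the pairs of consecutive markers of $\Gamma_t$ of which exactly one is matched.

\begin{lemma}\label{lem:local}
Every alignment costs at least $C_0-\mu\sum_t(\sigma_t-\rho\tau_t/2)$. Equality requires $U=0$ and $G=\sum_t\tau_t/2$.
\end{lemma}

\begin{proof}
Let $c$ be the number of crowded hits, so that $M-W=\sum_t\sigma_t+2c$. Consider a crowded hit and the preceding hit. At least $K-1$ positions of $x$ lie between their partners, and at most $k+B-1$ of these are matched. So at least $k+1-B$ are unmatched. These intervals of $x$ are disjoint for different crowded hits, whence $U\geq(k+1-B)c$. By \eqref{eq:k} we get $\eta U\geq2\mu c$, and the inequality is strict unless $U=0$.

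Each pair counted by some $\tau_t$ encloses a boundary between a matched and an unmatched position of $y$. Different pairs enclose different boundaries, and a gap has at most two boundaries. Thus $G\geq\sum_t\tau_t/2$. Substituting both inequalities into Lemma \ref{lem:cost} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gadget}
For every $t$ we have $\sigma_t-\rho\tau_t/2\leq2B-\rho$. If equality holds, then $\tau_t=2$, all of $l_1,\dots,l_B$ are hits, and one of the following holds.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(S)] The unmatched markers of $\Gamma_t$ are those of $Z\cup\{e,f\}$, and $r_1$ is a hit.
\item[(L)] The unmatched markers of $\Gamma_t$ are those of $Z$, and $e$ is a hit.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $t$. Partition the markers into $\{l_B\}\cup Z$, $\{f,r_1\}$, and $2B-1$ singletons. By \eqref{eq:groups}, each class has total weight at most $1$. Hence $\sigma\leq2B+1$.

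If $\tau\geq4$, then $\sigma-\rho\tau/2\leq2B+1-2\rho<2B-\rho$. If $\tau=3$, then $l_1$ or $r_B$ is unmatched. Both are singleton classes, so $\sigma\leq2B$ and the inequality is again strict.

Let $\tau\leq2$. If all of $Z$ is matched, then $\{l_B\}\cup Z$ has weight at most $2-B$. If all the $l_i$ or all the $r_i$ are unmatched, then $B-1$ singleton classes have weight $0$. In each of these cases $\sigma\leq B+2<2B-\rho$.

In the remaining case, some $l_i$ is matched, some marker of $Z$ is unmatched, and some $r_j$ is matched. Then $\tau=2$. The matched markers form a prefix and a suffix of the marker sequence, separated by an interval that meets $Z$. We show that each has weight at most $B$.

If the prefix extends into $Z$, then $\{l_B\}\cup Z$ contributes at most $0$ to it by \eqref{eq:groups}, so its weight is at most $B-1$. Otherwise its weight is at most $B$, with equality only if it consists of $l_1,\dots,l_B$, all of weight $+1$.

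If the suffix contains $f$, then $\{f,r_1\}$ contributes at most $0$ to it. If it begins inside $Z$, then $Z\cup\{e\}$ also contributes at most $0$. So a suffix beginning inside $Z$, at $f$, or after $r_1$ has weight at most $B-1$. A suffix beginning at $r_1$ or at $e$ has weight at most $B$, and equality forces its first marker to have weight $+1$. These two possibilities are (S) and (L).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:align}]
The strings and the threshold are computable in log space. We show that the instance of $\stone$ is positive iff some alignment costs at most $C$.

(Only if.) Let $p_0,\dots,p_m$ be a solution. Delete $ZP_t$ from $\Gamma_t$ if hop $t$ is short, and delete $Z$ if it is long. The rest of $\Gamma_t$ has length $2BK(p_t-p_{t-1})$. So the rest of $y$ has length $|x|$, and we match it with $x$ letter by letter.

The markers $l_1,\dots,l_B$ of $\Gamma_t$ meet the centers of blocks $2Bp_{t-1},\dots,2Bp_{t-1}+B-1$. The markers $r_1,\dots,r_B$ meet the centers of blocks $2Bp_t-B,\dots,2Bp_t-1$. All of them are hits. In a long hop, $e$ meets the center of block $2Bp_{t-1}+B$ and is a hit, while $f$ meets the last letter of a block and is a miss. Thus $M-W=2Bm$, $G=m$, and $U=0$. By Lemma \ref{lem:cost}, the cost is $C$.

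(If.) Suppose that an alignment costs at most $C$. Then equality holds in Lemma \ref{lem:local}, and in Lemma \ref{lem:gadget} for every $t$. Hence $U=0$ and $G=m$. Each $\Gamma_t$ has a gap between $l_B$ and the next matched marker. These $m$ gaps are distinct, so $y$ has no others. The gap of $\Gamma_t$ therefore contains all of $ZP_t$ in case (S), and all of $Z$ in case (L).

The marker $l_B$ and the next matched marker are both hits. So at least $2k$ positions of $x$ lie between their partners, and all of these are matched because $U=0$. Between the two markers, $y$ has exactly $2k$ positions outside $ZP_t$ in case (S), and exactly $2k$ outside $Z$ in case (L). Hence the gap is exactly $ZP_t$ or $Z$, respectively.

Put $p_0=0$, and let $p_t-p_{t-1}$ be $1$ in case (S) and $d_t$ in case (L). The matched part of $\Gamma_1\cdots\Gamma_t$ has length $2BKp_t$, and it is matched with the prefix of $x$ of that length. In particular $p_m=n$, which is a stone. For $t<m$, the marker $l_1$ of $\Gamma_{t+1}$ is a hit in block $2Bp_t$. This block equals $u$ only if $p_t$ is a stone. So $p_0,\dots,p_m$ is a solution.
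\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Further Applications of LSH}\label{sec:applications}

\subsection{Regular Expressions and a Linear Language}\label{sec:languages}

\problem{Regular Expression Matching}
{a regular expression $R$ over $\{a,b,c\}$, built by union, concatenation, and star, and a string $y$.}
{does $y$ belong to the language of $R$?}

A context-free grammar is \emph{linear} if each right-hand side has at most one nonterminal. Let $L_0\subseteq\{0,1,a,b,\#\}^*$ be generated from $S$ by the linear grammar
\[
S\to\#\mid Xb\mid Yb,\qquad X\to Xa\mid 1S,\qquad Y\to0Ya\mid1Ya\mid1S .
\]

\begin{proposition}\label{prop:languages}
$\stone$ reduces to regular expression matching and to $L_0$ by log-space many-one reductions whose output lengths are linear in the size of the instance.
\end{proposition}

\begin{proof}
For regular expressions, let $y=y_1\cdots y_m$ with $y_t=ba^{d_t-2}c$. Let $R=E_1\cdots E_n$, where
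\[
E_i=(a\cup b)\ \text{ if }\chi_i=0,\qquad E_i=(a\cup b\cup c\cup ba^*c)\ \text{ if }\chi_i=1 .
\]
The only substrings of $y$ in $ba^*c$ are the $y_t$ themselves. In a match, each $y_t$ is therefore consumed either by one factor $E_i$ or, letter by letter, by $d_t$ consecutive factors. Either way, the only constraint is that the factor consuming its final $c$ has a stone as its index. So matches correspond to solutions.

For $L_0$, take the word $\chi_1\cdots\chi_n\,\#\,a^{d_m-1}b\cdots a^{d_1-1}b$. Between two occurrences of $S$, a derivation rewrites $S$ either as $1Sa^ib$, or as $v1Sa^ib$ with an arbitrary $v\in\{0,1\}^i$. Every word derived from $S$ ends in $b$ or $\#$. Hence $i=d_t-1$ in the $t$th round. That round consumes $1$ or $d_t$ letters of $\chi_1\cdots\chi_n$, the last of which must be $1$. So derivations of the word correspond to solutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
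An alignment can be guessed from left to right, with a counter of $O(\log n)$ bits for its cost. So $\aln$ is in $\nl$. The rest follows from Propositions \ref{prop:stone}, \ref{prop:align}, and \ref{prop:languages}.
\end{proof}

\subsection{Grids of Dimension at Least Three}

\problem{$d$-Dimensional Grid Connectivity ($\mathrm{GRID}_d$)}
{a number $n$ in unary, a set of directed edges between points of $[n]^d$ at distance one, and points $s,t$.}
{is there a path from $s$ to $t$?}

\begin{proposition}\label{prop:grid}
Let $d\geq3$. If LSH is true, then $\mathrm{GRID}_d$, parameterized by $n^{d-1}$, is not in $\psublin$.
\end{proposition}

\begin{proof}
We embed the shift sequences of a program into a grid, using the notation of Section \ref{sec:shift} and coordinates that start at $0$. The last coordinate is the \emph{height}, and the other $d-1$ are \emph{horizontal}. Let $b=\lceil h/(d-1)\rceil$ and $H=2^b+2$. Write $v\in\{0,1\}^h$ with $d-1$ digits in base $2^b$, and let $x(v)$ be twice this vector of digits. If $v\in Q_{i-1}$ and $v+\Delta_i\in Q_i$, only one bit changes. So the displacement $x(v+\Delta_i)-x(v)$ depends only on $i$, is parallel to a horizontal axis, and has some length $a_i\leq2^b$. As $d\geq3$, we can choose a different horizontal axis, the \emph{side axis} of $i$.

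For each $v\in Q_i$, include an edge from $(x(v),iH)$ to $(x(v),iH+1)$, called the \emph{post} $(i,v)$. For each $v\in Q_{i-1}$, include up to two \emph{connectors} that start at the top of post $(i-1,v)$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[$\circ$] If $v\in Q_i$, a straight connector goes up to the bottom of post $(i,v)$.
\item[$\circ$] If $v+\Delta_i\in Q_i$, a bent connector goes to the bottom of post $(i,v+\Delta_i)$. It first takes one positive step along the side axis. Then, $a_i$ times, it takes a step up followed by a step in the direction of the displacement. It then rises to height $iH$ and steps back along the side axis.
\end{itemize}

Connectors for different $i$ occupy disjoint ranges of heights. Posts and straight connectors have only even horizontal coordinates, while inner vertices of bent connectors have an odd side coordinate. Two bent connectors for the same $i$ are translates by a nonzero horizontal vector with even entries. The inner vertices of a bent connector at any one height are within distance one of each other, so these translates have no common inner vertex. Hence connectors meet posts and one another only at their ends. It follows that post $(m,0)$ is reachable from post $(0,0)$ iff a shift sequence exists.

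The construction takes log space and fits in a grid of side $n=O(T2^b)$. Thus $n^{d-1}=O(T^{d-1}2^h)$. Use it for the oracle questions of Lemma \ref{lem:short}, with $L=\lceil N^\gamma\rceil$. By Lemma \ref{lem:program}, we have $n^{d-1}\leq N^{1+(d-1)\gamma}\polylog(N)$. If $\mathrm{GRID}_d$ were in $\psublin$, a small enough rational $\gamma>0$ would put $\dstcon$ in $\psublin$. By Lemma \ref{lem:yam}, this contradicts LSH.
\end{proof}

\subsection{Sparse Linear Equations}

Linear equations over $\mathrm{GF}(p)$ count paths only modulo $p$, so paths may cancel. The known log-space reductions avoid this by randomness or advice \cite{GW96}. Our programs have so few steps that we can store one multiplier per step and find the multipliers deterministically.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Consider a program from Lemma \ref{lem:program}. Let $\mathbb{F}=\mathrm{GF}(p^{h+1})$, which exhaustive search constructs in space $O(h)$. Put $f_0(0)=1$, and $f_0(z)=0$ for $z\neq0$. Given $\xi_t\in\mathbb{F}$, define
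\[
f_t(z)=f_{t-1}(z)+\xi_tf_{t-1}(z')\ \text{ for }z\in A_t,\qquad f_t(z)=0\ \text{ for }z\notin A_t,
\]
where $z'$ is $z$ with bit $j_t$ flipped. Call $\xi_t$ \emph{good} if, for all $z\in A_t$, the equality $f_t(z)=0$ implies $f_{t-1}(z)=f_{t-1}(z')=0$. Each $z$ excludes at most one value, and $|\mathbb{F}|>2^h$. So a good value exists. If all multipliers are good, induction shows that $f_t(z)\neq0$ iff the first $t$ steps can lead to $z$. In that case a run exists iff $f_T(0)\neq0$.

Fix $\xi_1,\dots,\xi_t$. Written in coordinates over $\mathrm{GF}(p)$, the definitions of $f_0,\dots,f_t$ form a linear system with a unique solution. After introducing variables for partial sums, it has $O(T2^hh^2)$ equations with at most three variables each. The system remains solvable after adding the coordinate equations of $f_i(z)=0$ iff that equality is true. Such tests let us find a good $\xi_t$ by trying all elements of $\mathbb{F}$, for $t=1,\dots,T$ in turn. This takes polynomially many tests, and the multipliers occupy $O(Th)$ bits.

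Answer the questions of Lemma \ref{lem:short} in this way, with $L=\lceil N^\gamma\rceil$. The multipliers take space $N^\gamma\polylog(N)$, and each system has $N^{1+\gamma}\polylog(N)$ equations. If solvability were in $\psublin$, a small enough rational $\gamma>0$ would put $\dstcon$ in $\psublin$, contradicting LSH.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Space Sub-Linear in the Width When LSH Fails}\label{sec:width}

A \emph{strip of width $w$} is a graph with nonnegative integer edge weights whose vertices are partitioned into parts $V_0,\dots,V_\ell$ of size at most $w$. Every edge must lie within one part or join two consecutive parts, in either direction. The partition and the number $w$, in unary, belong to the input. In this section $\dist$ denotes weighted distance.

\begin{theorem}\label{thm:width}
If LSH is false, there is a constant $\delta>0$ with the following property. For every constant $c$, given a strip of width $w$, vertices $s,t$, and a bound $D\leq w^c$, one can decide whether $\dist(s,t)\leq D$ in time polynomial in the input length $n$ and in space $O(w^{1-\delta}\log^2n)$.
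\end{theorem}

\subsection{Dense Graphs, Weights, and Long Strips}

Assume throughout this subsection that LSH is false. By Section \ref{sec:prelim}, there is a rational $\alpha\in(0,1)$ such that connectivity in graphs with $N$ vertices and $M$ edges is decidable in polynomial time and space $O((N+M)^\alpha)$. Cutting a strip into pieces produces dense weighted graphs, so we need two auxiliary lemmas.

\begin{lemma}\label{lem:dense}
Let $\beta=2\alpha/(1+\alpha)<1$. Connectivity in arbitrary $N$-vertex graphs is decidable in polynomial time and space $O(N^\beta\log N)$.
\end{lemma}

\begin{proof}
Let $q=\lceil N^{1-\beta}\rceil$. We store a list $X$ of vertices reachable from $s$, initially empty. Let $Y$ consist of $s$ and all out-neighbors of $X$; this set is not stored. A vertex is \emph{heavy} if it has more than $q$ out-neighbors outside $Y$. The virtual graph $G_X$ has an edge from $s$ to each vertex of $Y$. It also has every original edge $(u,v)$ such that $u$ is not heavy and $v\notin Y$. Thus it has at most $N(q+1)$ edges, and every vertex reachable from $s$ in $G_X$ is reachable in the original graph.

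If some heavy vertex is reachable in $G_X$, add it to $X$ and repeat. Each addition enlarges $Y$ by more than $q$, so $|X|\leq N/q$. When no heavy vertex is reachable, the set reachable in $G_X$ is closed under all original edges. It is then the true reachable set. The space used is $O((N/q)\log N+(Nq)^\alpha)=O(N^\beta\log N)$.
\end{proof}

\begin{lemma}\label{lem:weights}
There is a constant $\beta'<1$ such that, for every constant $c$, distances in $N$-vertex graphs with weights in $[0,N^c]$ are computable in polynomial time and space $O(N^{\beta'})$.
\end{lemma}

\begin{proof}
Choose a rational $\gamma>0$ and $\beta'$ with $(1+3\gamma)\beta<\beta'<1$. Assume $N\geq2$, and let $L=\lceil N^\gamma\rceil$. We first compute the least weight of a walk with at most $L$ edges from a given vertex $s$ to a given vertex. Add loops of weight $0$, and unroll the graph into layers $0,\dots,L$. Let $s_0$ be the copy of $s$ in layer $0$.

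Let $w_j$ be the edge weights divided by $L^j$ and rounded down. Let $D_j(v)$ be the distance from $s_0$ to $v$ in the layered graph under $w_j$. We want $D_0$. For some constant $J$, all weights $w_J$ are $0$, so Lemma \ref{lem:dense} computes $D_J$, whose values are $0$ or $\infty$. Since $0\leq w_j-Lw_{j+1}<L$ and paths have at most $L$ edges, every reachable $v$ satisfies
\begin{equation}\label{eq:window}
0\leq D_j(v)-LD_{j+1}(v)<L^2 .
\end{equation}

Form an unweighted graph on the pairs $(v,a)$, with $v$ reachable and $a\in[0,L^2-1]$. Join $(u,a)$ to $(v,a')$ if $(u,v)$ is an edge of the layered graph and
\[
LD_{j+1}(u)+a+w_j(u,v)=LD_{j+1}(v)+a' .
\]
A path from $(s_0,0)$ to $(v,a)$ gives a path to $v$ of $w_j$-weight $LD_{j+1}(v)+a$. Conversely, every prefix of a shortest path is shortest, so by \eqref{eq:window} a shortest path lifts to this graph. Hence $D_j(v)-LD_{j+1}(v)$ is the least $a$ for which $(v,a)$ is reachable from $(s_0,0)$.

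The graph has $O(NL^3)$ vertices and is log-space computable from $D_{j+1}$ and the input. So Lemma \ref{lem:dense} computes $D_j$ from $D_{j+1}$ in space $O(N^{\beta'})$. A constant number of compositions gives $D_0$.

Finally, the values just computed, for all pairs of vertices, are the edge weights of a new graph on the same $N$ vertices. Performing the construction $\lceil1/\gamma\rceil$ times accounts for all walks with at most $N$ edges. The weights stay polynomial, and the total number of compositions is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
We may assume $w\geq2$, $\ell\geq1$, $s\in V_0$, and $t\in V_\ell$. For the last two conditions, add a zero-weight path from a new vertex of $V_0$ to $s$, and one from $t$ to a new vertex of $V_\ell$. This raises the width by at most $2$. Choose a rational $\gamma>0$ such that $\delta=1-(1+\gamma)\beta'$ is positive, and let $L=\lceil w^\gamma\rceil\geq2$.

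For $i<j$ and $u,v\in V_i\cup V_j$, let $d_{i,j}(u,v)$ be the distance within the subgraph induced by $V_i\cup\dots\cup V_j$, replaced by $\infty$ if it exceeds $D$. We need $d_{0,\ell}(s,t)$. If $j=i+1$, we discard the edges heavier than $D$ and apply Lemma \ref{lem:weights}.

Otherwise, choose $i=i_0<\dots<i_r=j$ with $r\leq L$ and $i_a-i_{a-1}\leq\lceil(j-i)/L\rceil$. The \emph{skeleton} has vertex set $V_{i_0}\cup\dots\cup V_{i_r}$. Its edges are given by the finite values of the functions $d_{i_{a-1},i_a}$, with the smaller value taken when two apply. Edges of the strip never skip a part. So a path between skeleton vertices within $V_i\cup\dots\cup V_j$ splits, at its skeleton vertices, into subpaths that each stay in one piece $V_{i_{a-1}}\cup\dots\cup V_{i_a}$. The skeleton therefore preserves all distances up to $D$. We apply Lemma \ref{lem:weights} to it as a virtual input, padded to $(L+1)w$ vertices numbered locally. Each weight is computed recursively when it is read.

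One call uses space $O(w^{1-\delta}+\log n)$ and makes $w^{O(1)}$ recursive calls. The recursion depth is $O(1+\log\ell/\log w)$. Hence there are $(w\ell)^{O(1)}$ calls in all, and the total space is $O(w^{1-\delta}\log^2n)$.
\end{proof}

\subsection{Proof of the Equivalence Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (1). If $\aln$, regular expression matching, or $L_0$ were in $\psublin$, it would be solvable in polynomial time and space $O(n^{1-\varepsilon})$ on inputs of length $n$, for some rational $\varepsilon\in(0,1)$. Theorem \ref{thm:transfer}(2) with $g(n)=n^\varepsilon$ would then refute LSH. This proves (2)--(4), and (5) is Proposition \ref{prop:grid}.

Now assume that (1) is false. For each problem we describe a log-space computable strip and apply Theorem \ref{thm:width} to it.

(2) Scale the penalties to integers and use Gotoh's graph. Its vertices are the triples $(i,j,q)$ with $i\in[0,|x|]$, $j\in[0,|y|]$, and $q\in\{0,1,2\}$. From $(i,j,q)$ there are the following edges, whenever their heads exist.
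\begin{itemize}\setlength{\itemsep}{0pt}
\item[$\circ$] An edge to $(i+1,j+1,0)$, of weight $0$ if $x_{i+1}=y_{j+1}$ and $\mu$ otherwise.
\item[$\circ$] An edge to $(i+1,j,1)$, of weight $\eta$ if $q=1$ and $\kappa+\eta$ otherwise.
\item[$\circ$] An edge to $(i,j+1,2)$, of weight $\eta$ if $q=2$ and $\kappa+\eta$ otherwise.
\end{itemize}
The optimal cost is the least distance from $(0,0,0)$ to a vertex $(|x|,|y|,q)$. Grouping the vertices by $j$ gives a strip, for which we take $w=3(|x|+|y|+1)$. The optimal cost is $O(w)$, so only thresholds of that order need to be considered.

(3) Thompson's automaton for $R$ has $O(|R|)$ states and is log-space constructible. Let $V_i$ be a copy of its states, for $i\in[0,|y|]$. The $\lambda$-moves give edges within each part, and the moves on the $i$th letter of $y$ give edges from $V_{i-1}$ to $V_i$. Acceptance is connectivity in this strip of width $O(|R|)$. We take all weights, and $D$, to be $0$.

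(4) Every linear language has a grammar whose productions have the forms $X\to aY$, $X\to Ya$, $X\to Y$, and $X\to\lambda$. For a word of length $n$, a vertex $(X,i,j)$ stands for the task of deriving its letters $i+1,\dots,j$ from $X$. The first three forms give edges to $(Y,i+1,j)$, $(Y,i,j-1)$, and $(Y,i,j)$, respectively, provided that the letter agrees with the word. The last form gives edges from the vertices $(X,i,i)$ to a common target. Grouping the vertices by $j-i$ gives a strip of width $O(n)$.

(5) The slices with a fixed last coordinate make the grid a strip of width $n^{d-1}$.

Thus all the problems are in $\psublin$, and (2)--(5) are false.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Short Discussion and Open Questions}

Theorem \ref{thm:main} does not decide LSH. It shows that refuting LSH is the same task as saving a polynomial factor of memory in any one of four familiar algorithms. By Theorem \ref{thm:width}, such a refutation would give a polynomial saving over storing one row for every dynamic program that computes a distance in a strip, provided that the distance is polynomially bounded in the width. We close with four questions that our proofs do not answer.

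\begin{enumerate}\setlength{\itemsep}{2pt}
\item Which penalty schemes with $0<\kappa\leq\mu$ give an alignment problem equivalent to LSH? The upper bound in Section \ref{sec:width} holds for every scheme, but Lemmas \ref{lem:cost} and \ref{lem:gadget} use $\kappa>\mu$. We also prove no lower bound for ordinary edit distance, which has no opening cost.

\item Both directions of Theorem \ref{thm:main} weaken the constant $\varepsilon$. If LSH is false, do the four problems have the same optimal exponent in their respective parameters?

\item Does the converse of Theorem \ref{thm:linear} hold? Lemma \ref{lem:dense} discards edges into vertices already known to be reachable, and this does not preserve the number of paths modulo $p$.

\item The lower bounds obtained here never exceed the input length. Can LSH give super-linear space bounds for problems such as general context-free recognition or the alignment of three strings?
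\end{enumerate}

\end{document}
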